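\documentclass[10pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Tmon}{T_{\mathrm{mon}}}
\newcommand{\Tmin}{T_{\mathrm{min}}}

\title{\LARGE \bf Time Bounds for Phonon-Preserving Expansion of a One-Dimensional Thomas-Fermi Condensate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shortcut to adiabaticity leaves a one-dimensional Bose-Einstein condensate at rest with a larger size, but it may amplify the sound waves in the cloud. We ask how fast the condensate can be expanded by a factor $\gamma$ if every phonon mode must end with exactly its initial occupation. We work in linearized Thomas-Fermi hydrodynamics with fixed interaction strength. The only control is the trap frequency, restricted by $|\omega^2|\leq\omega_0^2$, and the cloud may not shrink below its initial size. We show that the task is possible for every $\gamma>1$, and that the minimum time tends to the sound crossing time $\sqrt2\pi/\omega_0$ as $\gamma\to1$. If the expansion is monotone, the time grows at least as $\gamma^{3/4}$. If the cloud is allowed to contract along the way, the minimum time for large $\gamma$ is of exact order $(\ln\gamma)^2$, compared with $\ln\gamma$ when the phonons are ignored. The controls are constructed by inverse scattering.
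\end{abstract}

\section{INTRODUCTION}

A Bose-Einstein condensate (BEC) in an elongated trap carries sound waves, whose quanta are the phonons. In one dimension their occupation numbers determine the temperature of the cloud and the length over which its phase is coherent \cite{Petrov00}. A manipulation intended for interferometry therefore has to take care of the phonons as well as of the mean density.

A slow opening of the trap preserves all the occupation numbers in the adiabatic limit. Shortcuts to adiabaticity \cite{Muga09,Schaff11} use a scaling solution \cite{Kagan96} to reach the same final density much sooner. Stefanatos and Li \cite{SL12} found the fastest monotone shortcut for a one-dimensional BEC in the Thomas-Fermi regime, under the bound $|\omega^2|\leq\omega_0^2$. Their control has one switching, and its duration grows as $\ln\gamma$ with the expansion factor $\gamma$. They excluded breather-like trajectories, along which the cloud contracts for part of the time. Later minimum-time studies \cite{SL12b,Huang20} also concern only the size of the cloud.

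The scaling solution does not protect the phonons. Fedichev and Fischer \cite{Fedichev04} described their production in a time-dependent trap as a scattering problem. The production disappears if the interaction strength is tuned together with the trap \cite{Muga09,Gritsev10}, but this needs a second control. Rohringer \emph{et al.} \cite{Rohringer15} wrote the mode equations for the one-dimensional gas with fixed interaction. They showed by averaging that the higher modes are approximately adiabatic, and they observed no additional heating in shortcuts with a modest expansion factor.

In this article we ask whether the trap frequency alone can restore all of the infinitely many modes exactly, and how long this takes. We use the Thomas-Fermi hydrodynamic equations linearized about the scaling solution, keep the control bound of \cite{SL12}, and require that the cloud never become smaller than it was initially. Theorem \ref{thm:main} shows that such an expansion always exists and is never faster than one sound crossing. Monotone expansions need a time of order at least $\gamma^{3/4}$. With breather-like trajectories the minimum time lies between two constant multiples of $(\ln\gamma)^2$ for $\gamma\geq2$. To our knowledge, neither the existence of these expansions nor these bounds were known.

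Several of our tools come from other fields. The link between shortcuts and reflectionless potentials is discussed in \cite{Lombardo26}, and inverse scattering is applied to analog cosmological particle production in \cite{Schmidt26}. Inverse scattering is an established design method for magnetic resonance pulses \cite{Epstein04}. The idea of obtaining a pulse of finite duration from a band-limited scattering coefficient is used in optical communication \cite{Wahls17}. The main work here is to meet the control bound, uniformly in $\gamma$, in a regime where the scattering is strong.

\section{FORMULATION OF THE PHONON PROBLEM IN TERMS OF OPTIMAL CONTROL}

We measure time in units of $1/\omega_0$ and length in units of the initial radius, and set $u=\omega^2/\omega_0^2$. When the quantum pressure is neglected, a fluid element has acceleration $-ux-\partial_xn$, where the density $n$ is normalized to equal $(1-x^2)/2$ in the initial equilibrium. Let the scale factor $b(t)$ obey
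\begin{equation}\label{scale}
\ddot b+u\,b=\frac1{b^2}.
\end{equation}
Write $x=b(t)Y(t,\chi)$ for the position of the element whose equilibrium position is $\chi\in(-1,1)$. Conservation of mass gives $n=(1-\chi^2)/(2bY_\chi)$, and the equation of motion becomes
\[
b\,\partial_t(b^2\partial_tY)=-Y-\frac1{Y_\chi}\,\partial_\chi\frac{1-\chi^2}{2Y_\chi}.
\]
The solution $Y=\chi$ is the self-similar motion studied in \cite{SL12}. For a small displacement $\delta Y$ from it, the right side linearizes to $\frac12\partial_\chi^2[(1-\chi^2)\delta Y]$. The derivatives $P_j'$ of the Legendre polynomials form a complete set of eigenfunctions of this operator. Putting $\delta Y=\xi(t)P_j'(\chi)$ we obtain, in agreement with \cite{Rohringer15},
\begin{equation}\label{mode}
\dot\xi=\frac p{b^2},\qquad \dot p=-\frac{k^2}{b}\,\xi,\qquad k=k_j=\sqrt{\frac{j(j+1)}2},\quad j\geq1 .
\end{equation}
Equations (\ref{scale}) and (\ref{mode}) are our model. The mode has frequency $kb^{-3/2}$. Its action, the classical counterpart of the occupation number, is
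\[
J=\frac12\Big(kb^{1/2}\xi^2+\frac{p^2}{kb^{1/2}}\Big).
\]

\begin{definition}
A \emph{transfer} from $b_0$ to $b_1$ is a solution of (\ref{scale}) on $[0,T]$, with $u$ bounded and measurable, that leads from $(b,\dot b)=(b_0,0)$ to $(b_1,0)$. It is \emph{admissible} if $|u|\leq1$ and $b\geq1$. It is \emph{phonon-preserving} if $J(T)=J(0)$ for every $j\geq1$ and every real solution of (\ref{mode}).
\end{definition}

Outside $[0,T]$ we keep $b$ constant by taking $u=b^{-3}$, so the control may jump at the endpoints, as in \cite{SL12}. Both properties in the definition are preserved under concatenation.

\begin{problem}\label{pr:mon}
Given $\gamma>1$, find the infimum $\Tmon(\gamma)$ of the durations of the admissible phonon-preserving transfers from $1$ to $\gamma$ that satisfy $\dot b\geq0$.
\end{problem}

\begin{problem}\label{pr:all}
Find the same infimum $\Tmin(\gamma)$ without the constraint $\dot b\geq0$.
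\end{problem}

Problem \ref{pr:mon} is that of \cite{SL12} with the phonon condition added. Problem \ref{pr:all} admits breather-like motion. It retains $b\geq1$, which is the consequence of monotonicity that supports the Thomas-Fermi approximation in \cite{SL12}.

We next express the phonon condition in terms of scattering. Define the acoustic time $\eta$, the potential $q$ and the complex amplitude $A$ by
\[
d\eta=b^{-3/2}dt,\qquad q=\tfrac14(\ln b)',\qquad A=b^{1/4}\xi+\frac{ip}{kb^{1/4}},
\]
where a prime denotes $d/d\eta$. Then $J=k|A|^2/2$, and (\ref{mode}) becomes the Zakharov-Shabat equation
\begin{equation}\label{ZS}
A'=-ikA+q\bar A .
\end{equation}
For any real integrable $q$ and real $k$, the limits $A_\pm$ of $e^{ik\eta}A$ at $\pm\infty$ are related by $A_+=\alpha A_-+\beta\bar A_-$. We identify this real-linear map with the scattering matrix
\[
S(k)=\begin{pmatrix}\alpha&\beta\\ \bar\beta&\bar\alpha\end{pmatrix}\in SU(1,1),\qquad |\alpha|^2-|\beta|^2=1 .
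\]
At $k=0$ we have $\beta(0)=\sinh\int q$.

\begin{proposition}\label{prop:red}
A transfer is phonon-preserving if and only if $\beta(k_j)=0$ for all $j\geq1$. Every real, Lipschitz, compactly supported $q$, together with a value of $b$ at one point, defines a transfer, for which
\begin{equation}\label{uT}
u=\frac{1-4q'+8q^2}{b^3},\qquad T=\int b^{3/2}\,d\eta .
\end{equation}
The integral extends over an interval containing the support of $q$.
\end{proposition}

\begin{IEEEproof}
The map $A_-\mapsto A_+$ preserves the modulus exactly when $\beta=0$. Next, $\dot b=4qb^{-1/2}$ and $\ddot b=(4q'-8q^2)b^{-2}$, and substitution in (\ref{scale}) gives (\ref{uT}).
\end{IEEEproof}

After quantization, a thermal occupation $\bar n$ of mode $j$ becomes $\bar n+(2\bar n+1)|\beta(k_j)|^2$. Thus the classical and the quantum conditions coincide.

\section{SOLUTIONS OF OPTIMAL ORDER}

Let $L=\sqrt2\pi$. This is the time $\int_{-1}^1n^{-1/2}dx$ in which sound crosses the initial cloud.

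\begin{theorem}\label{thm:main}
For the model (\ref{scale}), (\ref{mode}) there are absolute constants $C$ and $\gamma_0>1$ such that:
\begin{enumerate}
\item[(a)] $L\leq\Tmin(\gamma)\leq\Tmon(\gamma)$ for all $\gamma>1$, and $\Tmon(\gamma)\leq L\gamma^{3/2}$ for $1<\gamma\leq\gamma_0$;
\item[(b)] $\frac{\sqrt3}2(\gamma^{3/4}-1)\leq\Tmon(\gamma)\leq C\gamma^{3/2}$ for all $\gamma>1$;
\item[(c)] $\frac1{80}(\ln\gamma)^2\leq\Tmin(\gamma)\leq C(\ln\gamma)^2$ for all $\gamma\geq2$.
\end{enumerate}
\end{theorem}

We first prove the lower bounds and then construct the controls.

\subsection{Lower bounds}

\begin{proposition}\label{prop:sound}
Every admissible phonon-preserving transfer from $1$ to $\gamma>1$ has $T\geq L$.
\end{proposition}

\begin{IEEEproof}
Let $\eta_T\leq T$ be the acoustic duration. The Picard series of (\ref{ZS}) expresses $\beta$ as an absolutely convergent superposition of the functions $e^{2ik(\eta_1-\eta_2+\dots+\eta_{2n+1})}$, with $\eta_T\geq\eta_1\geq\dots\geq\eta_{2n+1}\geq0$. The alternating sums lie in $[0,\eta_T]$. Hence $e^{-ik\eta_T}\beta(k)$ is entire and bounded by a multiple of $e^{\eta_T|\Imag k|}$. It is nonzero at $k=0$ and vanishes at all $\pm k_j$, so it has at least $2\sqrt2R-O(1)$ zeros in $|k|\leq R$. Jensen's formula gives $2\sqrt2R\leq2\eta_TR/\pi+O(\ln R)$, and therefore $\eta_T\geq L$.
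\end{IEEEproof}

\begin{proposition}\label{prop:mon}
For every transfer from $1$ to $\gamma$ with $\dot b\geq0$ and every $k>0$,
\begin{equation}\label{created}
\big(|\alpha(k)|+|\beta(k)|\big)^2\geq\gamma^{1/2}\big(1+2kT/\sqrt3\big)^{-2/3}.
\end{equation}
In particular, $\beta(k_1)=0$ implies $T\geq\frac{\sqrt3}2(\gamma^{3/4}-1)$.
\end{proposition}

\begin{IEEEproof}
The quantity $k^2\xi^2+p^2/b$ has derivative $-p^2\dot b/b^2\leq0$. Take a solution with $\xi(T)=0$, normalized so that this quantity is initially $1$. Then
\[
\Big|\frac{d}{dt}p^3\Big|=3k^2|\xi|\frac{p^2}b\leq3k\,|k\xi|(1-k^2\xi^2)\leq\frac{2k}{\sqrt3},
\]
so $|p(T)|^3\leq1+2kT/\sqrt3$. On the other hand, $p(T)^2\gamma^{-1/2}=J(T)/J(0)\geq(|\alpha|+|\beta|)^{-2}$. For the last claim, note that $k_1=1$.
\end{IEEEproof}

By (\ref{created}), for large $\gamma$ the bang-bang control of \cite{SL12} creates at least a constant times $\gamma^{1/2}(\ln\gamma)^{-2/3}$ phonons from the vacuum in each fixed mode of the model.

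\begin{proposition}\label{prop:log}
Every admissible phonon-preserving transfer from $1$ to $\gamma$ has $T\geq(\ln\gamma)^2/80$.
\end{proposition}

\begin{IEEEproof}
The rate $a=\dot b/b$ obeys $\dot a=b^{-3}-u-a^2\leq2-a^2$ and vanishes at both ends. It cannot rise above $\sqrt2$, and it could not return to zero from below $-\sqrt2$. So $|a|\leq\sqrt2$ and $|\dot a|\leq3$.

Fix a mode with $k\leq\gamma^{3/4}$, and let $w=kb^{-3/2}$ be its frequency. Define
\[
m=k\min(b,k^{2/3})^{1/2},\qquad Q=m\xi^2+\frac{p^2}m,\qquad P=Q+\frac a2\,e(w)\,\xi p,
\]
where $e(w)=\max(w^{-1}-w^{-2},0)\leq1/4$. Since $2|\xi p|\leq Q$, we have $|P-Q|\leq Q/10$. For $w<1$,
\[
\dot P=2\xi p\,(w^{4/3}-w^{2/3}).
\]
For $w>1$ put $\Delta=m\xi^2-p^2/m$. Then $\dot Q=a\Delta/2$ and $d(\xi p)/dt=-w\Delta$, so
\[
\dot P=\frac{a\Delta}{2w}+\Big(\frac{\dot a}2\,e-\frac34a^2w\frac{de}{dw}\Big)\xi p,\qquad
|\dot P|\leq\Big(\frac1{\sqrt2}+\frac32\Big)\frac Qw .
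\]
The function $P$ is Lipschitz, and $\dot P=0$ almost everywhere on the set where $w=1$. Hence, for a nonzero solution,
\[
\Big|\frac d{dt}\ln P\Big|\leq3\min(w,1/w)^{2/3}.
\]
Choose the solution with $\xi(T)=0$. Then $P(0)=2J(0)$ and $P(T)=2J(T)\gamma^{1/2}k^{-1/3}$. Since $J(T)=J(0)$,
\begin{equation}\label{band}
\frac14\ln\gamma\leq3\int_0^T\min(w,1/w)^{2/3}\,dt .
\end{equation}
Add these inequalities over $j=1,2,4,\ldots$ with $j\leq\gamma^{3/4}$, which is allowed since $k_j\leq j$. There are at least $\frac34\log_2\gamma$ such modes. Because $k_{2j}/k_j\geq\sqrt3$, the sum of the integrands is at most $2/(1-3^{-1/3})<7$. Thus $21\,T\geq3(\ln\gamma)^2/(16\ln2)$, which gives the claim.
\end{IEEEproof}

Inequality (\ref{band}) has a simple meaning. A mode with high frequency follows the cloud adiabatically, and a mode with low frequency is frozen. The control acts on a mode effectively only while its frequency is of order one. There are about $\ln\gamma$ octaves of modes to be steered, and each needs a time of order $\ln\gamma$ at its own size of the cloud.

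\subsection{Inverse scattering and small expansions}

Let $X$ be the space of real functions in $L^1(\mathbb R)\cap L^2(\mathbb R)$, and write $\hat F(k)=\int F(\eta)e^{2ik\eta}d\eta$. We call the support of $F$ the \emph{spectrum} of $\hat F$. We use the following form of the inverse scattering theorem, restated in our normalization from \cite[Thm.~1.1, Cor.~1.2 and Sec.~3]{Frayer09}.

\begin{theorem}\label{thm:IST}
For $q\in X$ we have $\beta\in\hat X$, and $\alpha-1$ and $1/\alpha-1$ belong to $\hat X$ and have spectrum in $[0,\infty)$. Write $r=\beta/\bar\alpha=\hat F$. The map $q\mapsto F$ is a bijection from $X$ onto $\{F\in X:\sup|\hat F|<1\}$. The difference $q-F$ is continuous, and the solution of the Marchenko equation gives
\begin{equation}\label{GLM}
q(x)=F(x)+\frac12\sum_\pm\pm\big\langle F_x,(\id\mp H_x)^{-1}F_x\big\rangle .
\end{equation}
Here $F_x(s)=F(x+s)$, and $H_x$ is the operator on $L^2(0,\infty)$ with kernel $F(x+s+s')$, for which $\|H_x\|\leq\sup|r|$.
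\end{theorem}

We record three consequences.
\begin{enumerate}
\item[(i)] The coefficient $\alpha$ is the outer function in the upper half-plane with $\alpha(\infty)=1$ and $\ln|\alpha|^2=\mathcal N:=\ln(1+|\beta|^2)$. Its argument is odd, and for $k>0$ it equals
\begin{equation}\label{phase}
(\mathcal T\mathcal N)(k)=\frac k\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\mathcal N(s)}{k^2-s^2}\,ds
=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\mathcal N(ks)}{1-s^2}\,ds .
\end{equation}
Conversely, every $\beta\in\hat X$ comes from a unique $q\in X$, because with this $\alpha$ the Wiener-L\'evy theorem gives $\beta/\bar\alpha\in\hat X$. In particular this holds when $\beta$ and $d\beta/dk$ are square integrable and $\beta(-k)=\overline{\beta(k)}$.
\item[(ii)] The mirror image $q^\sharp(\eta)=-q(-\eta)$ has coefficients $(\alpha,-\bar\beta)$, and the translate $q(\eta-d)$ has coefficients $(\alpha,e^{2ikd}\beta)$. Translation therefore conjugates $S$ by $R(kd)$, where $R(\vartheta)=\operatorname{diag}(e^{i\vartheta},e^{-i\vartheta})$.
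\item[(iii)] If the spectrum of $\beta$ lies in $(-\infty,x_0]$, then $F$ vanishes beyond $x_0$, and so does $q$ by (\ref{GLM}). By (ii) the same holds for $q$ on the other side. Thus $q$ is supported in any interval that contains the spectrum of $\beta$.
\end{enumerate}

\begin{lemma}\label{lem:GLM}
Suppose that $\|H_x\|\leq\rho<1$, that $F$ has $n$ bounded weak derivatives on a neighborhood of $[x,\infty)$, and that for some $\ell>0$
\[
|F^{(m)}(x+s)|\leq M(\ell+s)^{-1-m},\qquad s\geq0,\quad 0\leq m\leq n .
\]
Then $|(q-F)^{(m)}(x)|\leq C_{n,\rho}M^2(1+M)^n\ell^{-1-m}$ for $0\leq m\leq n$.
\end{lemma}

\begin{IEEEproof}
We have $\|\partial_x^mF_x\|_2\leq M\ell^{-1/2-m}$. For $m\geq1$ the Hilbert-Schmidt norm of $\partial_x^mH_x$ is at most $M\ell^{-m}$. The claim follows by differentiating (\ref{GLM}).
\end{IEEEproof}

The even entire function
\[
G(k)=-\frac{\cos\big(L\sqrt{k^2+1/8}\big)}{2\pi k^2}
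\]
has $G(0)=1$. It vanishes at every $k_j$, since $L\sqrt{k_j^2+1/8}=\pi(j+\frac12)$.

\begin{proposition}\label{prop:small}
There is $\gamma_0>1$ with the following property. If $b_0\geq1$ and $1<b_1/b_0\leq\gamma_0$, then there is a monotone admissible phonon-preserving transfer from $b_0$ to $b_1$ with $T\leq Lb_1^{3/2}$.
\end{proposition}

\begin{IEEEproof}
The classical formula for the Klein-Gordon propagator reads
\[
\cos\big(L\sqrt{k^2+1/8}\big)=\cos kL-\frac\pi4\int_{-L/2}^{L/2}\frac{\mathrm J_1(\varrho/\sqrt2)}{\varrho}\,e^{2ik\eta}\,d\eta,\qquad\varrho=\sqrt{L^2/4-\eta^2}.
\]
The Bessel function is positive here, because its argument is at most $\pi/2$. It follows that $G=\hat f$, where $f$ is even, Lipschitz, zero outside $[-L/2,L/2]$ and concave on that interval, with slopes $\pm1/\pi$ at the ends and $\int f=1$.

Take $\beta=\epsilon G$ with $\epsilon=\sinh(\frac14\ln(b_1/b_0))$. By (iii), $q$ is supported in $[-L/2,L/2]$. By (i), $1/\bar\alpha-1$ is the transform of a function with $L^1$ norm $O(\epsilon^2)$. So $F=\epsilon f+O(\epsilon^3)$ in the Lipschitz norm, and Lemma \ref{lem:GLM} gives $q=\epsilon f+O(\epsilon^2)$ in that norm. Both $q$ and $f$ vanish at the ends, so $q\geq0$ for small $\epsilon$. From (\ref{uT}),
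\[
b_0^3\,u=1-4\epsilon\Big(f'+3\int_{-L/2}^\eta f\Big)+O(\epsilon^2).
\]
The bracket is continuous on the closed interval. It is positive on the first half, and at least $3/2-1/\pi$ on the second. Hence $0<u\leq1$ for small $\epsilon$, and Proposition \ref{prop:red} completes the proof.
\end{IEEEproof}

\subsection{Cutting and correcting a potential}

The fast control will be assembled from potentials with small tails. The next two lemmas allow us to cut off the tails and to repair the resulting error exactly. Their constants are absolute. We write $\langle k\rangle=\sqrt{1+k^2}$.

\begin{lemma}\label{lem:cut}
Let $q,\tilde q\in X$ agree on $(-\infty,x_0]$ and be $C^3$ on a neighborhood of $[x_0,\infty)$, with
\[
\sum_{m\leq3}\int_{x_0}^\infty\big(|q^{(m)}|+|\tilde q^{(m)}|\big)\leq\delta\leq1 .
\]
Then $\tilde SS^{-1}=R(\mu/k)+O(\delta k^{-3})$ for $k\geq1$, with a real constant $|\mu|\leq\delta$. For a change of the left tail, the same holds for $S^{-1}\tilde S$.
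\end{lemma}

\begin{IEEEproof}
Let
\[
z=\frac q{2ik}-\frac{q'}{(2ik)^2}+\frac{q''-q^3}{(2ik)^3},\qquad \mathcal A=e^{ik\eta}(A-z\bar A).
\]
By (\ref{ZS}),
\[
\mathcal A'=-qz\mathcal A+e^{ik\eta}(q-z'-2ikz-qz^2)\bar A .
\]
The bracket has $L^1$ norm $O(\delta k^{-3})$ on $[x_0,\infty)$, and $|A|$ varies there by a factor of at most $e^\delta$. Therefore
\[
A_+=\mathcal A(x_0)\exp\Big(\frac i{2k}\int_{x_0}^\infty q^2+\frac{q(x_0)^2}{8k^2}\Big)+O(\delta k^{-3})|A_+| .
\]
For the same $A_-$, the values at $x_0$ are the same for $q$ and $\tilde q$. This gives the claim with $\mu=\frac12\int(\tilde q^2-q^2)$. The left tail follows by reflection.
\end{IEEEproof}

The group $SU(1,1)$ acts on the unit disk by $S\zeta=(\alpha\zeta+\beta)/(\bar\beta\zeta+\bar\alpha)$, and $\beta=0$ exactly when $S$ fixes the origin. It therefore suffices to repair the image of one point for each mode.

\begin{lemma}\label{lem:fix}
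There are constants $\ell_0,\mu_0,C>0$ with the following property. Let $0<\mu\leq\mu_0$. For $j\geq1$ let $|\zeta_j|<1$ and $V_j=R(\mu/k_j)U_j$, where $U_j\in SU(1,1)$ and $\|U_j-\id\|\leq\mu^{2/3}j^{-3}$. Then any interval of length $\ell_0$ supports a Lipschitz potential $q$ such that
\[
S(k_j)\zeta_j=V_j\zeta_j\quad(j\geq1),\qquad |q|+|q'|\leq C,\qquad\Big|\int q\Big|\leq\frac1{10}.
\]
\end{lemma}

\begin{IEEEproof}
By (ii) we may center the interval at the origin. Put
\[
B(z)=\begin{pmatrix}\sqrt{1+|z|^2}&z\\ \bar z&\sqrt{1+|z|^2}\end{pmatrix},\qquad
K_\zeta=i\begin{pmatrix}1+|\zeta|^2&-2\zeta\\ 2\bar\zeta&-1-|\zeta|^2\end{pmatrix}.
\]
For real $s$, the matrix $e^{sK_\zeta}$ belongs to $SU(1,1)$ and fixes $\zeta$. The diagonal of $K_\zeta$ never vanishes, so $(z,s)\mapsto B(z)e^{sK_\zeta}$ is a local diffeomorphism at the origin, uniformly for $|\zeta|\leq1$. Thus for $W$ near $\id$ there is a number $Z(\zeta,W)$ with $B(Z)\zeta=W\zeta$. It is Lipschitz in $W$ uniformly in $\zeta$, and $Z(\zeta,\id)=0$.

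For complex sequences put $\|x\|=\sup_j|j|^3|x_j|$, and for functions put $\|\beta\|_*=\sup\langle k\rangle^3(|\beta|+|d\beta/dk|)$. Let $\varphi$ be a real even Schwartz function with compact spectrum and $\varphi(0)=1$. With $k_{-j}=-k_j$ we have $|k_i-k_j|\geq|i-j|/\sqrt2$. After dilating $\varphi$, we may therefore assume that the matrix $(\varphi(k_i-k_j))_{i,j\neq0}$ is within $1/2$ of the identity in the operator norm for $\|\cdot\|$. Extend a sequence $(x_j)_{j\geq1}$ by $x_{-j}=\bar x_j$. Inverting the matrix, we get a combination $\mathcal Ix\in\hat X$ of the functions $\varphi(k-k_j)$ with $(\mathcal Ix)(k_j)=x_j$ and $\|\mathcal Ix\|_*\leq C\|x\|$.

We look for $q$ with coefficient
\[
\beta=\mathcal Ix+\lambda G\varphi,\qquad\|x\|\leq\lambda_0,\quad0\leq\lambda\leq\lambda_0,
\]
where $\lambda_0$ is a small constant, and we set $\mu_0=\lambda_0^3$. The spectrum of $\beta$ lies in a fixed centered interval, whose length we call $\ell_0$, and $\beta(k_j)=x_j$. Let $\vartheta=\arg\alpha$ and $I=\frac1\pi\int_0^\infty\mathcal N$. By (\ref{phase}),
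\[
\vartheta(k)-I/k=k^{-2}\,\mathcal T(s^2\mathcal N)(k)=O(\|\beta\|_*^2\,k^{-3}),\qquad k\geq1,
\]
because $s^2\mathcal N$ and its derivative are $O(\|\beta\|_*^2\langle s\rangle^{-4})$. For the same reason $I$ and $k^3(\vartheta-I/k)$ are Lipschitz in $\beta$, with constant $O(\lambda_0)$. Consider the equations
\begin{equation}\label{fixed}
x_j=e^{i\vartheta(k_j)}Z\Big(\zeta_j,\,R\big(I/k_j-\vartheta(k_j)\big)U_j\Big),\qquad j\geq1 .
\end{equation}
The right side has norm $O(\mu^{2/3}+\|x\|^2+\lambda^2)$ and Lipschitz constant $O(\lambda_0)$. By contraction there is a solution, continuous in $\lambda$, with $\|x\|=O(\mu^{2/3}+\lambda^2)$.

At $\lambda=0$ we have $I=O(\mu^{4/3})<\mu$. At $\lambda=\lambda_0$ we have $\beta=\lambda_0G\varphi+O(\lambda_0^2)$, so $I$ is of order $\lambda_0^2$ and exceeds $\mu$. Choose $\lambda$ with $I=\mu$. Since $S=R(\vartheta)B(e^{-i\vartheta}\beta)$, equation (\ref{fixed}) now gives $S(k_j)\zeta_j=V_j\zeta_j$.

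Finally, $|r|\leq|\beta|\leq C\lambda_0\langle k\rangle^{-3}$. This bounds $F$ and $F'$, and hence $q$ and $q'$ by (iii) and Lemma \ref{lem:GLM}. Also $\sinh\int q=\beta(0)=O(\lambda_0)$.
\end{IEEEproof}

\subsection{The fast expansion}

\begin{proposition}\label{prop:fast}
There are constants $\Gamma$ and $C$ such that for every $b_1\geq\Gamma$ there is an admissible phonon-preserving transfer from some $b_0\in[1,b_1/2]$ to $b_1$ with $T\leq C\ln b_1$.
\end{proposition}

\begin{IEEEproof}
The transfer consists of a contraction, a central peak, and an expansion which mirrors the contraction. We use a small number $\sigma\in(0,1)$, a large odd integer $N$ and a large number $\Lambda$, chosen in this order. Put $D=NL$ and $\nu=N+\sigma$. Constants may depend on $\sigma$ and $N$ unless they are called absolute, but never on $\Lambda$. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants.

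\emph{Step 1: the scattering data.} Fix a smooth odd function $\phi$ with
\[
\phi(k)=L\big(\sqrt{k^2+1/8}-k\big)\quad(k\geq1),\qquad |d\phi/dk|\leq L/10 .
\]
This is possible because the given expression and its derivative are smaller than $0.07L$ in modulus for $k\geq1$. Since $k_jL=\pi(j+\frac12)-\phi(k_j)$ and $N$ is odd,
\begin{equation}\label{quarter}
e^{-2ik_jD}=-e^{2iN\phi(k_j)} .
\end{equation}
Let $\psi$ be the function in the Hardy space $H^2$ of the upper half-plane with $\Imag\psi=-\phi$. The Hilbert transform commutes with $\partial_k$ and $k\partial_k$ and is bounded on the $L^2$ Sobolev spaces, so $\partial_k^n\psi=O(\langle k\rangle^{-n})$ for all $n\geq0$. Fix also a real, even, smooth function $g$ supported in $(-1,1)$, with $g(0)=1$. Define
\begin{gather*}
h=-\Lambda^{1/3}(1-ik)^{-1/3}(1-ik/\Lambda)^{-2}e^{2\nu\psi}=-|h|e^{i\theta-2i\nu\phi},\\
\theta=\tfrac13\arctan k+2\arctan(k/\Lambda).
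\end{gather*}
Let $y(k)$ be the positive root of
\begin{equation}\label{root}
\frac{y^2}{1+g^2+y^2\sin^2\theta}+\frac{y^2}{|h|^2}=1 .
\end{equation}
The left side has a positive derivative in $y>0$, so the root is unique and smooth, and $y<|h|$. Put $v=-y\sin\theta$ and $c=|h|/y>1$. Then
\begin{equation}\label{algebra}
cv=-|h|\sin\theta,\qquad |h|^2=(c^2-1)(1+g^2+v^2).
\end{equation}
Let $\alpha_1,\alpha_2$ be the outer functions, equal to $1$ at infinity, with $|\alpha_1|^2=(c+1)/2$ and $|\alpha_2|^2=1+g^2+v^2$. Set
\[
\beta_1=\frac h{2\alpha_1\alpha_2},\qquad\beta_2=g+iv .
\]
By (\ref{algebra}), $|\beta_1|^2=(c-1)/2$. By (i), the pairs $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ are the coefficients of potentials $q_1,q_2\in X$. Since $\beta_1$ is in the Hardy space, $q_1$ vanishes for $\eta<0$.

Let $S_1,S_2,S_3$ be the scattering matrices of $q_1(\eta+D)$, $q_2(\eta)$ and $q_1^\sharp(\eta-D)$, and let $R_*=R(\sigma\phi)$. By (ii), the upper right entry of $S_3R_*S_2R_*S_1$ is
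\[
i\Imag\big(he^{2i\sigma\phi-2ikD}\big)+\beta_2|\alpha_1|^2-\bar\beta_2|\beta_1|^2 .
\]
At $k=k_j$ we have $g=0$, and by (\ref{quarter}) this entry equals $i(|h|\sin\theta+cv)=0$. Thus
\begin{equation}\label{ideal}
S_3R_*S_2R_*S_1\ \text{fixes the origin of the disk at every }k_j .
\end{equation}

\emph{Step 2: estimates of the reflection coefficients.} The coefficients $r$ of $q_1$, $q_2$ and $q_2^\sharp$ are, respectively,
\begin{equation}\label{refl}
r_1=\frac h{(c+1)\alpha_2}=-\frac{y\,e^{i\theta-2i\nu\phi}}{(1+y/|h|)\alpha_2},\qquad
r_2=\frac{g+iv}{\bar\alpha_2},\qquad r_2^\sharp=\frac{-g+iv}{\bar\alpha_2}.
\end{equation}
Put $E(k)=k^{-1/5}+(k/\Lambda)^{1/5}$. We say that a function $\Phi(k)$, depending on $\Lambda$, has the \emph{plateau value} $\Phi_*$ if for all $n\geq0$
\begin{align}
|\partial_k^n\Phi|&\leq C_n\langle k\rangle^{-n},&&k\in\mathbb R,\label{symA}\\
|(k\partial_k)^n(\Phi-\Phi_*)|&\leq C_nE(k),&&k>0.\label{symB}
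\end{align}
Given (\ref{symA}), condition (\ref{symB}) needs to be checked only for $1\leq k\leq\Lambda/8$. The functions $\theta,\phi,g$ have plateau values $\pi/6,0,0$.

For $|k|\leq\Lambda/4$ we have $|\theta|\leq\pi/6+1/2<\pi/3$, and $1/|h|$ satisfies both estimates with value $0$. In this range (\ref{root}) defines $y$ as a smooth function of $(\theta,g,1/|h|)$ on a compact set which includes $1/|h|=0$. For $|k|\geq\Lambda/8$ we have $\partial_k^n|h|=O(|\Lambda/k|^{7/3}|k|^{-n})$. There (\ref{root}) defines $y/|h|$ as a smooth function of $(\theta,|h|^2)$ on a compact set which includes $|h|=0$. It follows that $y$, $v$ and $|\alpha_2|$ have plateau values $2/\sqrt3$, $-1/\sqrt3$ and $2/\sqrt3$.

Next, $\arg\alpha_2=\mathcal T\mathcal N_2$, where $\mathcal N_2=\ln|\alpha_2|^2$. By the last form in (\ref{phase}), $\mathcal T$ annihilates constants and commutes with $k\partial_k$. It also preserves bounds of all $(k\partial_k)^n$ derivatives by sums of powers $k^a$ with $|a|<1$. This gives (\ref{symB}) for $\arg\alpha_2$ with value $0$, and hence (\ref{symA}) for $1\leq|k|\leq\Lambda$. For $|k|\geq\Lambda$, use instead the bound $(k\partial_k)^n\mathcal N_2=O((\Lambda/k)^{1/5})$, valid for all $k>0$. For $|k|\leq1$, use that $\arg\alpha_2$ is odd and that $\partial_k\mathcal N_2$ is bounded in every $L^2$ Sobolev space. So $\arg\alpha_2$ has plateau value $0$.

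The three functions in (\ref{refl}) therefore have plateau values $-e^{i\pi/6}$, $-i/2$ and $-i/2$. The essential point is that all three have imaginary part $-1/2$. In addition, $|r|\leq C\min(1,|\Lambda/k|^{7/3})$ in each case.

In the rest of this step and in Steps 3 and 4, $q$ is any of $q_1,q_2,q_2^\sharp$, and $F(x)=\frac1\pi\int re^{-2ikx}dk$ is its kernel. For $x>0$ we have
\begin{align}
|F^{(m)}(x)|&\leq C(x+1/\Lambda)^{-1-m},&&m\leq1,\label{F1}\\
|F^{(m)}(x)|&\leq Cx^{-6},&&m\leq3,\label{F2}\\
\Big|F(x)+\frac1{2\pi x}\Big|&\leq\frac Cx\,E(1/x).\label{F3}
\end{align}
Indeed, the decay of $r$ gives $|F^{(m)}|\leq C\Lambda^{1+m}$ for $m\leq1$. Splitting the integral dyadically, and integrating by parts where $|k|>1/x$, gives $|F^{(m)}|\leq Cx^{-1-m}$. These two bounds yield (\ref{F1}). Six integrations by parts give (\ref{F2}). For (\ref{F3}), subtract from $r$ the function $\Real r_*-\frac i2\operatorname{sgn}k$, whose kernel for $x>0$ is $-1/(2\pi x)$. By (\ref{symB}), the dyadic piece $|k|\asymp2^n$ of the difference contributes at most $C2^nE(2^n)\min(1,(2^nx)^{-2})$. Summing over $n\in\mathbb Z$ gives (\ref{F3}).

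\emph{Step 3: the shape of the potentials.} We first show that $\|H_x\|\leq\rho<1$ for $x\geq0$, with $\rho$ independent of $\Lambda$. For $q_2$ and $q_2^\sharp$ this follows from $|r|^2=1-|\alpha_2|^{-2}$. For $q_1$ we use the argument of Helson and Szeg\H{o} \cite{Helson60}. Choose a constant $M\geq1$ such that $|r_1|<1/2$ for $|k|\geq M\Lambda/4$, and put
\[
\Xi=-\alpha_2e^{-2\nu\psi}\Big(\frac{1-ik/\Lambda}{1-ik/(M\Lambda)}\Big)^2 .
\]
This function is bounded and analytic in the upper half-plane, and $|\Xi|\asymp1$ on the real line. Where $|r_1|\geq1/2$ we have
\[
|\arg(r_1\Xi)|=\tfrac13\arctan|k|+2\arctan\frac{|k|}{M\Lambda}<\frac\pi3 ,
\]
so $|r_1-\epsilon\bar\Xi|^2\leq1-\epsilon|\Xi|/2+\epsilon^2|\Xi|^2$ there. Elsewhere $|r_1-\epsilon\bar\Xi|\leq1/2+\epsilon|\Xi|$. For a small fixed $\epsilon>0$ we obtain $\sup|r_1-\epsilon\bar\Xi|\leq\rho<1$. The spectrum of $\bar\Xi$ lies in $(-\infty,0]$, so this subtraction does not change $H_x$ for $x\geq0$, and the bound follows.

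Let $\ell(x)=\min(1,x+1/\Lambda)$. Lemma \ref{lem:GLM}, with (\ref{F1}) and (\ref{F2}), gives for $x\geq0$
\begin{equation}\label{qbound}
|q|\leq C/\ell,\qquad|q'|\leq C/\ell^2,\qquad\int_1^\infty|q|\leq C .
\end{equation}

We also need the integral of $q$ up to a bounded error. For $1/\Lambda\leq x\leq1$, rescaling turns (\ref{GLM}) into
\[
xq(x)=xF(x)+\frac12\sum_\pm\pm\big\langle\mathsf f,(\id\mp\mathcal K)^{-1}\mathsf f\big\rangle\quad\text{in }L^2(\tfrac12,\infty),
\]
where $\mathsf f(s)=xF(x(s+\frac12))$ and $\mathcal K$ has kernel $xF(x(s+s'))$. Let $\mathsf f_*$ and $\mathcal K_*$ be the same objects for $F(x)=-1/(2\pi x)$. They do not depend on any parameter, and $\|\mathcal K_*\|\leq1/2$ by Hilbert's inequality. Since
\[
\int_0^\infty\frac{(s')^{-3/4}}{2\pi(s+s')}\,ds'=\frac{s^{-3/4}}{\sqrt2},
\]
the Neumann series shows that $\mathsf w_\pm=(\id\mp\mathcal K_*)^{-1}\mathsf f_*$ is $O(s^{-3/4})$. By (\ref{F3}),
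\[
\Big|xF(xz)+\frac1{2\pi z}\Big|\leq CE(1/x)\,z^{-4/5},\qquad z\geq1 .
\]
Hence $\mathsf f-\mathsf f_*$ and $(\mathcal K-\mathcal K_*)\mathsf w_\pm$ are both $O(E(1/x)s^{-11/20})$, and so are $O(E(1/x))$ in $L^2$. The identity
\[
(\id\mp\mathcal K)^{-1}\mathsf f-\mathsf w_\pm=(\id\mp\mathcal K)^{-1}\big[\mathsf f-\mathsf f_*\pm(\mathcal K-\mathcal K_*)\mathsf w_\pm\big]
\]
now gives $xq(x)=\kappa+O(E(1/x))$, with one absolute constant $\kappa$ for all three potentials. Since $\int_{1/\Lambda}^1E(1/x)\,dx/x\leq10$, this and (\ref{qbound}) imply $\int_0^xq=\kappa\ln(\Lambda\ell(x))+O(1)$ for all $x\geq0$.

To identify $\kappa$, note that $\sinh\int q_1=\beta_1(0)<0$. By (\ref{algebra}), $\beta_1(0)^2=(c(0)-1)/2\asymp\Lambda^{1/3}$. Letting $\Lambda\to\infty$ we find $\kappa=-1/6$, that is,
\begin{equation}\label{level}
\int_0^xq=-\tfrac16\ln\big(\Lambda\ell(x)\big)+O(1),\qquad x\geq0 .
\end{equation}

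\emph{Step 4: the tails.} We claim that, once $\Lambda$ is large enough depending on $\sigma$ and $N$, estimate (\ref{F2}) holds for $x\geq D/4$ with an absolute constant.

As $\Lambda\to\infty$ we have, pointwise,
\[
1/|h|\to0,\qquad\theta\to\theta_\infty=\tfrac13\arctan k,\qquad y\to\sqrt{1+g^2}/\cos\theta_\infty .
\]
By dominated convergence in (\ref{phase}), $\alpha_2$ converges too. None of these limits depends on $\sigma$ or $N$. So by (\ref{refl}) each $r$ tends to a limit $r^\infty$ of the form $\tilde r$ or $e^{-2i\nu\phi}\tilde r$, where $\tilde r$ is a fixed function satisfying (\ref{symA}). Because of the uniform bounds (\ref{symA}), all derivatives converge, and $\partial_k^6[k^m(r-r^\infty)]\to0$ in $L^1$ for $m\leq3$. It is therefore enough to prove the claim for the kernel of $r^\infty$.

For $r^\infty=\tilde r$ this is immediate. In the other case we have to estimate the oscillatory integral
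\[
\int k^m\tilde r(k)\,e^{-2ix(k+\nu\phi(k)/x)}\,dk .
\]
For $x\geq D/4$ we have $\nu/x\leq8/L$. The derivative of $k+\nu\phi/x$ is then at least $1/5$, and it satisfies (\ref{symA}) with absolute constants. Six integrations by parts prove the claim.

For large $N$ it follows that $\|H_x\|\leq1/2$ when $x\geq D/4$. Lemma \ref{lem:GLM}, with $\ell=1$, then gives
\begin{equation}\label{tail}
|q^{(m)}(x)|\leq C_0\,x^{-2},\qquad x\geq D/4,\quad m\leq3,
\end{equation}
with $C_0$ absolute.

\emph{Step 5: exact assembly.} Multiply $q_1$, $q_2$ and $q_1^\sharp$ by a smooth cutoff of fixed shape which equals $1$ for $|\eta|\leq D/4$ and $0$ for $|\eta|\geq D/4+1$. Place them at $-D$, $0$ and $D$ as before. Their supports lie in $[-D,D]$ and are separated by two gaps of length $D/2-2$. By (\ref{tail}), Lemma \ref{lem:cut} applies to each of the four tails with $\delta=O(1/D)$. Choose $N$ so large that $\delta\leq\sigma^2$ and $D/2-2\geq\ell_0$.

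The new scattering matrices are $W_1S_1$, $W_3S_2W_2$ and $S_3W_4$, where each $W_i$ has the form given in Lemma \ref{lem:cut}. Since $\phi=L/(16k)+O(k^{-3})$ for $k\geq1$, each of the matrices
\[
V^-=W_2^{-1}R_*W_1^{-1},\qquad V^+=W_4^{-1}R_*W_3^{-1}
\]
has the form $R(\mu/k)U$, with $\mu=\sigma L/16+O(\sigma^2)$ and $U=\id+O(\sigma k^{-3})$. These constants are absolute. Hence we can fix $\sigma$ at the outset so small that the hypotheses of Lemma \ref{lem:fix} hold.

Apply that lemma in the left gap with the matrices $V^-(k_j)$ and the points $W_1S_1\,0$. Apply it in the right gap with $V^+(k_j)$ and the points $W_3S_2R_*S_1\,0$. Call the resulting scattering matrices $S^-$ and $S^+$, and from now on let $q$ be the sum of the five pieces. At every $k_j$, its scattering matrix sends the origin to
\[
S_3W_4\,S^+\,W_3S_2W_2\,S^-\,W_1S_1\,0=S_3R_*S_2R_*S_1\,0=0,
\]
by (\ref{ideal}). The potential $q_1$ is continuous by Theorem \ref{thm:IST}, so $q_1(0)=0$ and $q$ is Lipschitz on the whole line. By Proposition \ref{prop:red}, $q$ defines a phonon-preserving transfer.

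The integrals of the two outer pieces cancel, and $\int q_2=\operatorname{arsinh}1>0.88$. Hence $\int q\geq0.88-\delta-0.2>1/2$, so the final size is more than twice the initial one.

\emph{Step 6: the control and the duration.} Let $\ell$ now stand for $\ell(x)$, with $x$ the distance from $\eta$ to $\{-D,0,D\}$. Give $b$ the final value $b_1=b_*\Lambda^{2/3}$, where $b_*$ is a constant. By (\ref{qbound}), (\ref{level}) and Lemma \ref{lem:fix}, throughout $[-D,D]$
\[
b\asymp b_*\ell^{-2/3},\qquad 1+q^2+|q'|\leq C\ell^{-2},
\]
with constants independent of $b_*$. The powers of $\ell$ cancel in the formula (\ref{uT}) for $u$, and we obtain
\[
|u|\leq Cb_*^{-3},\qquad b\geq b_*/C,\qquad T\leq Cb_*^{3/2}\int_{-D}^D\frac{d\eta}\ell\leq C'b_*^{3/2}\ln\Lambda .
\]
Fix $b_*$ so large that the transfer is admissible. All sufficiently large $\Lambda$ are allowed, and hence all sufficiently large $b_1$.
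\end{IEEEproof}

The construction can be understood as a nonlinear version of quarter-wave matching. Two disturbances separated by an odd number of sound crossings reach every mode with nearly opposite phases, as (\ref{quarter}) shows, so they can cancel. In a cloud of size $b_1$ one crossing takes the long time $Lb_1^{3/2}$. It is much quicker to contract the cloud exponentially, let the sound cross while the cloud is small, and expand it again. One such excursion excites the phonons strongly, and the second undoes the excitation.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Propositions \ref{prop:sound}, \ref{prop:mon} and \ref{prop:log}. The upper bound in (a) is Proposition \ref{prop:small}. For (b), concatenate transfers from that proposition which end at the sizes $\gamma,\gamma/\gamma_0,\gamma/\gamma_0^2,\ldots$ that exceed $1$. Their durations are bounded by a geometric series with sum $O(\gamma^{3/2})$.

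For (c), work backwards from $\gamma$, applying Proposition \ref{prop:fast} as long as the size is at least $\Gamma$. After at most $\log_2\gamma$ transfers, each of duration $O(\ln\gamma)$, we arrive at a size in $[1,\Gamma)$. By (b), this size can be reached from $1$ in bounded time.
\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}

We have shown that, in linearized Thomas-Fermi hydrodynamics, the trap frequency alone can expand a one-dimensional condensate by any factor and return every phonon mode to its initial occupation. Under the constraints $|\omega^2|\leq\omega_0^2$ and $b\geq1$, the minimum time is of order $(\ln\gamma)^2$ for large $\gamma$. Breather-like motion is necessary to achieve this, since monotone expansions need a time of order at least $\gamma^{3/4}$.

Several questions remain. We have not determined the best constant in front of $(\ln\gamma)^2$, the exactly optimal controls, or the true exponent of the monotone problem between $3/4$ and $3/2$. The constants in the fast construction were not optimized. Our results also say nothing about the corrections due to the quantum pressure and to interactions between phonons, which would have to be assessed before an experimental use of these controls.

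\end{document}
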